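# How Many Road Closure Maps Does It Take to Match One Hazmat Toll Policy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcotte, Mercier, Savard and Verter showed that one toll vector can send all hazardous materials shipments along minimum risk routes, whereas one set of road closures may fail to do so. We let the regulator issue $q$ closure maps and assign one to each shipment. The network is directed, there is one hazmat type, the regulator minimizes population exposure, and carriers minimize cost. For $k$ shipments, $\lceil k/2\rceil$ maps always match tolls. With fewer maps and unrestricted volumes and exposures, the risk ratio is unbounded, even on planar acyclic networks. For $n$ nodes, the worst-case number of maps needed to come within any fixed factor of tolls is $\Theta(\sqrt n)$ on planar acyclic networks and $n^{1-o(1)}$ in general. The last bound already holds on acyclic networks with one truck per shipment and exposures in $\{0,1\}$. For single-truck shipments and every fixed $q$, the worst-case ratio is $\Theta(k)$.

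**Keywords.** Hazardous materials transportation, network design, toll-setting, worst-case analysis.

## Introduction

A regulator who cannot prescribe the routes of hazardous materials (*hazmat*) carriers can still influence them by closing roads or by charging for their use. Marcotte et al. (2007) compared these two instruments. They proved that nonnegative tolls can always induce a minimum risk flow. They also gave an example with three trucks in which the best closures leave almost twice the minimum risk. Their explanation is that a toll can deter one carrier while admitting another, whereas a closure treats all carriers of a hazmat type alike.

This explanation suggests a way to improve the closure policy. The regulator could create a few permit classes, each with its own map of open roads, such as one for local deliveries and one for through traffic. Two classes are enough to remove the advantage of tolls in the example just mentioned. If a few classes were always enough, tolls would offer little that permits do not.

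In this paper, we determine how far this improvement can go. We keep the setting of that example: a directed network, one hazmat type, a regulator who minimizes exposure, and carriers who minimize cost. Call the *gap* the ratio of the least risk attainable with $q$ maps to the least risk attainable with tolls. For $k$ shipments and $n$ nodes, we prove the following.

1. The gap is 1 when $q\ge k/2$. For every $q<k/2$ it is unbounded, even on planar acyclic networks, if volumes and exposures are unrestricted. On such networks, $\Theta(\sqrt n)$ maps are sufficient and, in the worst case, necessary.
2. With one truck per shipment, the worst-case gap lies between $k/(3q\,32^q)$ and $\lceil k/q\rceil$. A fixed number of maps thus gains only a constant factor over a single map.
3. With $q$ maps, the gap can reach $\sqrt{n/q}\cdot n^{-o(1)}$. This holds on acyclic, nonplanar networks with one truck per shipment, exposures in $\{0,1\}$ and costs in $\{1,3\}$. Since one map per origin always gives gap 1, that trivial policy uses an essentially optimal number of maps in the worst case.

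In the lower bound instances for the last two results, a flat toll of one unit on every populated arc induces minimum risk. Simple tolls can therefore be very hard to imitate with closures.

Section 1 reviews related work. Section 2 states the model and proves the upper bounds. Sections 3, 4 and 5 establish the three lower bounds, in the order listed.

## 1 Overview of the Literature

Two lines of work are relevant, one on hazmat regulation and one on covering the paths of a graph by simple subgraphs.

Kara and Verter (2004) introduced the bilevel model of road closures, with one map per hazmat type. Erkut and Alp (2007) studied tree-shaped designs, which leave carriers no choice of route. Amaldi et al. (2011) proved the problem NP-hard, even for one shipment, when only some arcs may be closed. Among the more flexible policies proposed since are time-dependent closures (Esfandeh et al. (2018)) and compulsory gateways assigned to individual vehicles (see Cappanera and Nonato (2024)).

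The closest result to ours is the example in Section 2.3 of Marcotte et al. (2007). Replicating its first shipment, or increasing that shipment's volume, makes the gap linear in $k$ or unbounded, respectively. The case $q=1$ of these two phenomena is thus implicit in their work. A second map eliminates both, and we know of no earlier lower bound on the gap for $q\ge2$.

On the graph-theoretic side, Gupta et al. (2004) used separators to cover the shortest paths of an undirected planar graph by $O(\sqrt n)$ trees. Our planar upper bound adapts their recursion, and the tie-breaking behind Lemma 1 is standard (see Coppersmith and Elkin (2006)). When all roads are two-way with symmetric exposures, opening a low-stretch spanning tree gives a gap of $O(\log n\log\log n)$ (Abraham and Neiman (2019)). Some asymmetry is therefore necessary for gaps as large as ours.

Section 5 uses a layered graph with many unique paths. Such graphs go back to the sphere construction of Behrend (1946) and to Hesse (2003). Assadi et al. (2025) replaced the nodes of such a graph by gadgets with random entry and exit points. In this way they showed that $n^{1-o(1)}$ acyclic graphs may be needed to preserve the reachability of a digraph. Our construction has the same architecture. Their obstruction is a directed cycle, however, and their covering problem is trivial on the acyclic networks we use. We need a gadget in which serving some carriers diverts others through many populated arcs, and an analysis that covers every possible map.

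## 2 Mathematical Formulation

The roads form a directed graph $G=(N,A)$, and every destination is reachable from its origin. Paths are directed and simple. The cost and the exposure of a path are the sums over its arcs. Table 1 lists the notation.

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $n$, $k$, $q$ | numbers of nodes, shipments and maps |
| $c_a>0$, $\rho_a\ge0$ | cost and population exposure of arc $a$ |
| $o_i$, $d_i$, $f_i$ | origin, destination and number of trucks of shipment $i$ |
| $r_i$ | least exposure of a path from $o_i$ to $d_i$ |
| $\mathrm{TS}$ | least risk attainable with tolls |
| $\mathrm{ND}_q$ | least risk attainable with $q$ maps |

If shipment $i$ follows the path $Q_i$, the *risk* is $\sum_i f_i\,\rho(Q_i)$. Carriers break ties in cost in favor of lower exposure. This is the case $\alpha=\beta=0$ of Marcotte et al. (2007), where $\alpha$ weighs cost in the regulator's objective and $\beta$ weighs exposure in the carriers' objective.

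### 2.1 The Two Policies

Under a toll policy $t\ge0$, each shipment takes a shortest path for $c+t$. Proposition 1 of Marcotte et al. (2007) states that tolls attain the minimum risk:
$$\mathrm{TS}=\sum_{i=1}^k f_i r_i .$$
For instance, $t=\lambda\rho$ does so for all sufficiently large $\lambda$.

A *map* is a set $Y\subseteq A$ of open arcs. A *policy with $q$ maps* consists of maps $Y_1,\dots,Y_q$ and an assignment $\mu$ of shipments to maps, such that $Y_{\mu(i)}$ contains a path from $o_i$ to $d_i$. Shipment $i$ takes a cheapest such path. We write $\mathrm{ND}_q$ for the least risk of such a policy. Thus $\mathrm{ND}_1$ is the value of the usual network design problem, $\mathrm{ND}_q\ge \mathrm{TS}$, and the gap is $\mathrm{ND}_q/\mathrm{TS}$.

This model is generous to the regulator. Letting carriers choose their own map cannot reduce the risk below $\mathrm{ND}_q$. Neither can splitting a shipment among several maps, since all its trucks could be moved to the safest of them.

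### 2.2 When closures match tolls

Number the arcs, and give the $j$-th arc $a$ the weight $w_a=\rho_a+\varepsilon2^j$. For small $\varepsilon>0$, distinct paths have distinct weights and every lightest path has minimum exposure. Let $P_i$ be the lightest path from $o_i$ to $d_i$. Each subpath of $P_i$ is the unique lightest path between its ends.

Call a set $S$ of shipments *compatible* if, for each $i\in S$, the only path from $o_i$ to $d_i$ in $\bigcup_{j\in S}P_j$ is $P_i$. A compatible set is served at minimum risk by one map, whatever the costs. A union of compatible sets whose paths occupy disjoint sets of nodes is again compatible.

**Lemma 1.** *A set $S$ is compatible in each of the following cases:*

*(a) $|S|\le2$;*

*(b) the shipments of $S$ have a common origin;*

*(c) $G$ is acyclic and the paths $P_i$, $i\in S$, have a common node.*

*Proof.* (a) Let $S=\{1,2\}$, and suppose that $Q\ne P_1$ is a path from $o_1$ to $d_1$ in $P_1\cup P_2$. Let $u$ be the node where $Q$ first departs from $P_1$, and let $u'$ be the next node of $Q$ that lies on $P_1$. Since $Q$ is simple, $u'$ comes after $u$ on $P_1$. The part of $Q$ from $u$ to $u'$ uses no arc of $P_1$, so it is a subpath of $P_2$. We obtain two different lightest paths from $u$ to $u'$, a contradiction.

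(b) In the union, every node other than the origin has exactly one incoming arc.

(c) Let $h$ be the common node. By acyclicity, no node precedes $h$ on one path and follows it on another. In the union, each node that precedes $h$ has exactly one outgoing arc, and each node that follows $h$ has exactly one incoming arc. A path from $o_i$ to $d_i$ must therefore agree with $P_i$ both before and after $h$. □

**Proposition 1.**

*(i) If $q\ge\min\{\lceil k/2\rceil,n\}$, then $\mathrm{ND}_q=\mathrm{TS}$.*

*(ii) If $G$ is planar and acyclic and $q\ge16\sqrt n$, then $\mathrm{ND}_q=\mathrm{TS}$.*

*(iii) If every shipment has one truck, then $\mathrm{ND}_q\le\lceil k/q\rceil\,\mathrm{TS}$.*

*Proof.* For (i), group the shipments in pairs or by origin, and apply Lemma 1.

For (ii), we show by induction on $|U|$ that the shipments whose paths lie within a node set $U$ can be divided into at most $16\sqrt{|U|}$ compatible sets. The empty case is trivial. By the separator theorem of Lipton and Tarjan (1979), $U$ has a partition $U_0,U_1,U_2$ with $|U_0|\le\sqrt{8|U|}$, with $|U_1|,|U_2|\le2|U|/3$, and with no arc between $U_1$ and $U_2$.

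By Lemma 1(c), the shipments whose paths meet $U_0$ form at most $|U_0|$ compatible sets. Every other path lies within $U_1$ or within $U_2$, and the sets obtained by induction on the two sides can be merged in pairs. The total is at most
$$\sqrt{8|U|}+16\sqrt{2|U|/3}\le16\sqrt{|U|}.$$

For (iii), divide the shipments into at most $q$ groups of size at most $\lceil k/q\rceil$. Give group $S$ the map $\bigcup_{j\in S}P_j$. Every path in this map has exposure at most $\sum_{j\in S}r_j$, so the group contributes at most $|S|\sum_{j\in S}r_j$ to the risk. □

In particular, two shipments never separate the two policies, so the three-shipment example of Marcotte et al. (2007) has as few shipments as possible.

## 3 Fewer than $k/2$ Maps Give No Guarantee

Pairing the shipments arbitrarily may seem wasteful. We now construct a network on which any three shipments sharing a map cause an arbitrarily large loss.

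**Proposition 2.** *For all integers $k\ge3$ and $M\ge1$, there is an instance with $k$ shipments on a planar acyclic network with $k(k+5)/2$ nodes such that*
$$\mathrm{ND}_q\ \ge\ \frac{2M}{k(k+1)}\,\mathrm{TS}>0\qquad\text{for every }q<k/2 .$$
*Its costs lie in $\{1,\dots,k\}$, and tolls of at most $2k$ induce minimum risk.*

*Proof.* The network is part of the square grid (Figure 1), with $(x,y)$ denoting the node in column $x$ and row $y$. For all $1\le x\le y\le k$, it has

- a horizontal arc $(x-1,y)\to(x,y)$ of cost $k+1-y$ and exposure $M^y$;
- a vertical arc $(x,y)\to(x,y+1)$ of cost $1$ and exposure $0$.

Shipment $i$ sends $M^{k-i}$ trucks from $o_i=(0,i)$ to $d_i=(i,k+1)$.

```
o1 --> *
       |
       v
o2 --> * --> *
       |     |
       v     v
o3 --> * --> * --> *
       |     |     |
       v     v     v
       d1    d2    d3
```
Figure 1: The network for $k=3$. Lower rows are cheaper and more populated.

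Every path from $o_i$ to $d_i$ has $k+1-i$ vertical arcs and $i$ horizontal arcs, the latter in rows of index at least $i$. Let $P_i$ be the path that follows row $i$ to its end and then descends column $i$. It has minimum exposure $iM^i$, so
$$\mathrm{TS}=M^k\,k(k+1)/2.$$
Any other path for shipment $i$ has a horizontal arc in a row of index greater than $i$. It is therefore strictly cheaper than $P_i$, and its exposure is at least $M^{i+1}$.

Let $q<k/2$. In any policy, some three shipments $a<b<e$ share a map. Suppose that they follow $P_a$, $P_b$ and $P_e$. The map then contains the path made of the straight segments
$$(0,b)\to(a,b)\to(a,e)\to(b,e)\to(b,k+1),$$
which belong to $P_b$, $P_a$, $P_e$ and $P_b$, respectively. This path is cheaper than $P_b$, a contradiction. Some shipment $i$ thus leaves $P_i$, and it alone contributes at least $M^{k-i}M^{i+1}=M^{k+1}$ to the risk.

Finally, a toll of $2y$ on each horizontal arc of row $y$ raises its price to $k+1+y$. Each $P_i$ then becomes the unique cheapest path. □

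Hence $\lceil k/2\rceil$ is exactly the number of maps needed to guarantee a bounded gap. Since the network has $O(k^2)$ nodes, Proposition 1(ii) is also tight up to its constant.

If the regulator wants to match tolls exactly, the threshold $\lceil k/2\rceil$ persists on two-way planar networks with single trucks. To see this, add the reverse of every arc at the same cost. In both directions, use exposure $k^2$ on vertical arcs and $k^2+y$ on horizontal arcs of row $y$. Then $P_i$ has exposure at most $(k+2)k^2$, while a path using a reverse arc has at least $k+3$ arcs. So $P_i$ is the unique safest path, and the argument above gives $\mathrm{ND}_q>\mathrm{TS}$ for $q<k/2$.

## 4 Single-Truck Shipments on a Highway

The unbounded gap of Proposition 2 relies on widely varying volumes and exposures. From now on, every shipment has one truck and every exposure is 0 or 1.

A *highway* with $\ell$ towns has junctions $u_0,\dots,u_\ell$ and towns $x_1,\dots,x_\ell$. For each $j=1,\dots,\ell$, it has

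- a *bypass* $u_{j-1}\to u_j$ of cost 3 and exposure 0;
- an *entry* $u_{j-1}\to x_j$ and an *exit* $x_j\to u_j$, each of cost 1 and exposure 1.

A town is *traversable* in a map if both its entry and its exit are open. A cheapest path never uses the bypass of a traversable town, because crossing the town costs only 2. Each traversable town that a truck must get past therefore adds 2 to its exposure. In contrast, a toll of 1 on every populated arc raises the price of crossing to 4 and keeps all through traffic on the bypasses.

A *highway instance* consists of single-truck shipments, each going from a town to a later town. It has $\mathrm{TS}=2k$.

**Proposition 3.** *For all $k,q\ge1$, some highway instance with $k$ shipments has gap at least $k/(3q\,32^q)$. Every highway instance with $k$ shipments has gap at most $\max\{1,4k/2^q\}$.*

*Proof.* Let $B=2^q+1$, $E=\binom B2$ and $s=\lfloor k/E\rfloor$. If $s=0$, the claimed lower bound is less than 1. Assume $s\ge1$, so that $s\ge k/(2E)$.

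Take $B$ consecutive blocks of $s$ towns, and let $(j,a)$ denote the $a$-th town of block $j$. For each index $a\le s$ and each pair of blocks $i<j$, create a shipment from $(i,a)$ to $(j,a)$. Add arbitrary shipments to reach a total of $k$; these are given no index.

Fix a policy and an index $a$. We use the classical argument on arc colorings (see Harner and Entringer (1972)). Let $S_j\subseteq\{1,\dots,q\}$ be the set of maps assigned to the shipments of index $a$ that end in block $j$. Since $B>2^q$, there are blocks $j<j'$ with $S_j=S_{j'}$. The map $p$ of the shipment $(j,a)\to(j',a)$ belongs to $S_{j'}$, and hence to $S_j$. So some shipment $(i,a)\to(j,a)$ also has map $p$, and town $(j,a)$ is traversable in $Y_p$. Select these two shipments, and give $a$ the label $(j,p)$.

Suppose that another index $a'$ has the same label. Then $(j,a')$ is traversable in $Y_p$ as well. It is crossed by the first selected shipment of $a$ if $a'<a$, and by the second if $a'>a$. A label shared by $g$ indices thus accounts for at least $g(g-1)$ crossings.

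There are at most $q2^q$ labels, and their multiplicities $g$ sum to $s\le k$. By the Cauchy–Schwarz inequality, the risk is at least
$$2k+2\sum g(g-1)\ \ge\ 2\sum g^2\ \ge\ \frac{2s^2}{q2^q}.$$
Since $2E=4^q+2^q\le\frac32 4^q$, the gap is at least
$$\frac{k}{(2E)^2\,q2^q}\ge\frac{k}{3q\,32^q}.$$

For the upper bound, call a town a terminal if it is an origin or a destination. Halve the sequence of at most $2k$ terminals, then halve each part, and continue for $q-1$ rounds. Consider the shipments whose ends are first separated in a given round. The safest paths of those from one part share a junction, and those from different parts are node-disjoint. By Lemma 1(c), one map per round serves them at minimum risk.

Each remaining shipment has both ends in a part with at most $g=\lceil4k/2^q\rceil$ terminals. Give these shipments the last map, which opens all bypasses and the arcs of the terminals only. Each then has exposure at most $2(g-1)\le2\cdot4k/2^q$. □

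Together with Proposition 1(iii), this shows that the worst-case gap for single-truck shipments is $\Theta(k)$ for every fixed $q$. On one highway, however, $\lceil\log_2k\rceil+2$ maps remove the gap. Defeating many more maps takes a different network.

## 5 Almost One Map per Node Is Necessary

On a highway, the regulator can separate the trucks that enter a town from those that leave it. We now send each truck along several highways and choose its role on each at random. No map will then separate the roles well for more than a small share of the trucks.

For a sufficiently large absolute constant $C$, define
$$\eta(z)=\exp\Big(C\sqrt{\ln(z+15)\,\ln\ln(z+15)}\Big).$$
This function is increasing for $z\ge 1$, and $\eta(z)=z^{o(1)}$.

**Proposition 4.** *For all integers $q,R\ge1$, there is an instance on an acyclic network, with single-truck shipments, exposures in $\{0,1\}$ and costs in $\{1,3\}$, such that*
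$$n\le qR^2\,\eta(qR),\qquad k\le(qR)^2\,\eta(qR),\qquad \mathrm{ND}_q\ge(R+1)\,\mathrm{TS}>0 .$$
*A toll of 1 on every populated arc induces minimum risk.*

The proof occupies Sections 5.1 to 5.3.

### 5.1 Trips on one highway

Consider a highway with $\ell=16R$ towns. It has $2\ell$ *trips*, two for each town $j$:

- the *delivery* goes from $u_0$ to $x_j$, requires the entry of $j$, and passes towns $1,\dots,j-1$;
- the *pickup* goes from $x_j$ to $u_\ell$, requires the exit of $j$, and passes towns $j+1,\dots,\ell$.

Each trip has minimum exposure 1. Call a trip *light* in a map if its required arc is open and it passes fewer than $8R$ traversable towns. This depends only on which entries and exits are open.

**Lemma 2.** *In any map, at most three quarters of the trips are light.*

*Proof.* Suppose that $\tau$ towns are traversable. Each of the other towns has at most one light trip, since its entry or its exit is closed. Among the traversable towns, only the first $8R$ can have a light delivery and only the last $8R$ a light pickup. The number of light trips is thus at most
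$$\ell-\tau+2\min\{\tau,8R\}\le\ell+8R=\tfrac34\cdot2\ell. \qquad\square$$

### 5.2 The network

Write $[m]=\{1,\dots,m\}$ and $Z=qR+15$, and set
$$L=\lceil32\ln(24q)\rceil,\qquad D=2+\Big\lceil\sqrt{\ln Z/\ln\ln Z}\Big\rceil,\qquad m=\Big\lceil\big(32\,DL\,2^DqR\big)^{1/(D-2)}\Big\rceil .$$
The squared Euclidean norm takes at most $Dm^2$ values on $[m]^D$. There is therefore a set $V\subseteq[m]^D$ of vectors of equal norm with
$$|V|\ge m^{D-2}/D\ge32\,L\,2^DqR. \tag{1}$$

For each layer $s\in\{0,\dots,L-1\}$ and each point $z\in[2Lm]^D$, take a separate highway with $\ell$ towns, named $(s,z)$. There are $H=L(2Lm)^D$ highways and $K=\ell H$ towns in all.

The number of shipments is
$$k=2qK=32\,L\,2^DqR\,(Lm)^D .$$
By (1), we can name the shipments by distinct pairs $(z,v)\in[Lm]^D\times V$. Shipment $(z,v)$ is given one trip on each of the highways
$$(0,z),\ (1,z+v),\ \dots,\ (L-1,\,z+(L-1)v).$$
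These trips will be chosen in Section 5.3. The origin of the shipment is the start of its first trip, and its destination is the end of its last trip.

For each shipment, we join the end of each trip to the start of the next by a *connector*, an arc of cost 1 and exposure 0. Connectors lead from one layer to the next, so the network is acyclic.

**Lemma 3.** *However the trips are chosen, every path from the origin of a shipment to its destination uses exactly the connectors of that shipment. It therefore performs all $L$ trips of the shipment.*

*Proof.* A path for shipment $(z,v)$ uses $L-1$ connectors. They shift the point naming the current highway by vectors $v_1,\dots,v_{L-1}\in V$ whose sum is $(L-1)v$. As all these vectors have the norm of $v$,
$$\sum_s\|v_s-v\|^2=2(L-1)\|v\|^2-2\Big\langle\sum_sv_s,\,v\Big\rangle=0 .$$
So $v_s=v$ for every $s$. A connector from highway $(s,z+sv)$ to highway $(s+1,z+(s+1)v)$ can only belong to shipment $(z,v)$, because the two highways determine both $v$ and $z$. □

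It follows that every shipment has minimum exposure $L$, and $\mathrm{TS}=kL$. With a toll of 1 on every populated arc, each trip uses the bypass of every town it passes, so this value is attained.

### 5.3 Choosing the trips

A *pattern* specifies which of the $2K$ entries and exits are open. There are $4^K$ patterns, and this collection does not depend on the choice of trips. A pattern *favors* a shipment if at least $7L/8$ of the shipment's trips are light.

**Lemma 4.** *The trips can be chosen so that every pattern favors fewer than $K$ shipments.*

*Proof.* Choose all $kL$ trips independently, each uniformly among the $2\ell$ trips of its highway. Fix a pattern. By Lemma 2, each trip is light with probability at most $3/4$.

By the inequality of Hoeffding (1963), a sum of $L$ independent variables with values in $[0,1]$ exceeds its mean by $\delta L$ or more with probability at most $e^{-2\delta^2L}$. Taking $\delta=1/8$, a given shipment is favored with probability at most
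$$e^{-L/32}\le\frac1{24q}.$$
These events are independent across shipments. The probability that the pattern favors $K$ or more shipments is thus at most
$$\binom{2qK}{K}(24q)^{-K}\le\Big(\frac{2eq}{24q}\Big)^K=\Big(\frac e{12}\Big)^K .$$
Summing over the $4^K$ patterns gives $(e/3)^K<1$. □

*Proof of Proposition 4.* Fix trips as in Lemma 4, and consider any policy with $q$ maps. Fewer than $qK=k/2$ shipments are favored by the pattern of the map assigned to them.

Take any other shipment. By Lemma 3 it performs all its trips, so their required arcs are open in its map. More than $L/8$ of these trips are not light, and each of them must then pass at least $8R$ traversable towns. A cheapest path crosses all these towns. The exposure of the shipment is therefore at least
$$L+\frac L8\cdot8R\cdot2=(1+2R)L .$$
Every shipment has exposure at least $L$, so the total risk is at least
$$kL+\frac k2\cdot2RL=(R+1)\,\mathrm{TS}.$$

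It remains to bound the size of the instance. We have $m\le2(32DL2^DqR)^{1/(D-2)}$ and $D/(D-2)=1+2/(D-2)\le3$. Hence
$$\ln H\le\ln(qR)+\frac{2\ln(qR)}{D-2}+\ln L+D\ln(4L)+3\ln(32DL2^D).$$
Since $\ln L=O(\ln\ln Z)$, the choice of $D$ gives
$$\ln H\le\ln(qR)+O\big(\sqrt{\ln Z\,\ln\ln Z}\big).$$
The bounds follow from $n=(2\ell+1)H\le33RH$ and $k=32qRH$. □

### 5.4 Consequences

**Corollary 1.** *Consider acyclic instances with single-truck shipments, exposures in $\{0,1\}$ and costs in $\{1,3\}$. For every $q\ge1$, the worst-case gap is at least*

*(i) $\sqrt{n/(q\,\eta(n))}$ over instances with at most $n$ nodes, $n\ge2$;*

*(ii) $\sqrt{k/\eta(k)}\,/q$ over instances with at most $k$ shipments, $k\ge1$.*

*Proof.* Let $R$ be the integer part of the claimed bound. If $R=0$, there is nothing to prove. Otherwise $qR\le n$ in case (i) and $qR\le k$ in case (ii). As $\eta$ is increasing, Proposition 4 gives an instance of the required size with gap at least $R+1$. □

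Hence $n^{1-o(1)}$ maps are needed to guarantee any constant gap, while $n$ maps guarantee gap 1. With $n^{1-\epsilon}$ maps, the gap can still be $n^{\epsilon/2-o(1)}$.

The lower bounds do not depend on the regulator ignoring what carriers pay. In the general model of Marcotte et al. (2007), the regulator adds $\alpha$ times the travel costs and toll payments to the risk. Fix any $\alpha>0$, keep $\beta=0$, and multiply all exposures in one of our instances by $\lambda$. The carriers' choices are unaffected. Every policy with $q$ maps has value at least $\lambda\,\mathrm{ND}_q$, while the tolls given above have value $\lambda\,\mathrm{TS}$ plus a constant. Letting $\lambda$ grow recovers the gaps of Propositions 2, 3 and 4 to any desired accuracy.

## Conclusion

In the worst case on directed networks, permit classes reproduce the effect of tolls only when there are nearly as many classes as in the obvious constructions. The number required is exactly $\lceil k/2\rceil$ in terms of shipments. In terms of nodes, it is $n^{1-o(1)}$ in general and $\Theta(\sqrt n)$ on planar acyclic networks. These are worst-case statements, and they are consistent with the small differences that Marcotte et al. (2007) observed on the two-way network of Western Ontario.

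Two questions remain open. For single-truck shipments, our lower and upper bounds on the gap do not match when $q$ grows with $k$. Also, the networks that force $n^{1-o(1)}$ maps are dense, and we do not know whether networks of bounded degree can require as many maps for a constant gap.
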